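# When the Curse of Multiagency Returns: The Sample Complexity of Correlated Equilibria with Reward Machines

Claude

*Autonomous unpublished manuscript*

## Summary

When rewards are Markovian, $N$ agents with $A$ actions each can learn a correlated equilibrium from a number of episodes polynomial in $N$, although there are $A^N$ joint actions. When each agent's task is given by its own reward machine (RM), the available guarantees pay for every joint action or for every joint RM state. This paper determines how much of that cost is unavoidable.

We assign to every RM an integer $w$, its *width*, which counts the different preferences that the machine can acquire late in an episode and then retain. Fix any machine, give each agent a copy with its own labelling function, and let the discount factor be close enough to one. The worst-case number of episodes needed to learn an approximate correlated equilibrium, against deviations with $M\le\infty$ memory states, is then $\min\{M,w^N,A^N\}$ up to polynomial factors.

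## Contribution(s)

1. A lower bound of order $\min\{M,w^N,A^N\}$ for every fixed machine of width $w\ge2$. It holds for coarse correlated equilibria, with known machines and a simulator, at discount factor $1-1/N$ and inverse-polynomial accuracy.
   **Context:** With Markovian rewards, polynomially many episodes suffice (Jin et al., 2021; Song et al., 2021).

2. An algorithm whose sample complexity is the product of the agents' widths times a polynomial, whose degree depends on the machine sizes.
   **Context:** Applying existing algorithms to the product game gives the product of the machine sizes, which is exponential even when every width is one.

3. For arbitrary machines, a guarantee against any finite class of deviations that is linear in the logarithm of the class size and polynomial in all other parameters.
   **Context:** Earlier guarantees against restricted classes assume suitable value-function classes (Wang et al., 2023). Ours uses observed actions and threats instead. All our bounds concern samples rather than running time.

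## Abstract

We study how many episodes are needed to learn an approximate correlated equilibrium of a general-sum stochastic game in which each of $N$ agents has $A$ actions and its own reward machine. For every fixed machine used by all agents, and discount factors close enough to one, the worst-case answer is $\min\{w,A\}^N$ up to polynomial factors. Here $w$ is an automata-theoretic invariant that we call the width. Reach-avoid tasks have width one and are learnable from polynomially many episodes. The three-state task "get coffee, then attend a meeting" has width two and needs $\Omega(2^N)$ samples at inverse-polynomial accuracy, even for coarse correlated equilibria. If only deviations with $M$ memory states must be deterred, the answer becomes $\min\{M,w^N,A^N\}$. In particular, for any machines, a mediator that observes actions can be trained from polynomially many episodes to deter all deviations that depend on the environment state and the deviator's own machine state.

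## 1 Introduction

Reward machines describe temporally extended tasks by finite automata (Toro Icarte et al., 2018; 2022). A learner that knows its machine can replay each observed transition from every machine state. The recent CROM and QROM algorithms bring this counterfactual replay to general-sum stochastic games with any number of agents (CROM, 2026).

That work leaves open how learning scales with the number of agents. Its finite-time bounds depend on a covering time, which is at least $A^N$ because every joint action must be tried. Its analysis also assumes that each agent's RM state determines all the others, which in general means replacing each machine by the product of all $N$ machines.

Each exponential can be avoided separately. Learning the transition kernel takes about $A^N$ samples, whatever the machines are. V-learning avoids joint actions, a feat known as breaking the curse of multiagency, but it must be run on the product of the machines. Can one algorithm avoid both?

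In general it cannot. RMs can steer the agents to a different joint action in every episode, and an agent who needs to predict the outcome must then know the whole transition table. Two quantities control this effect: how many conflicting preferences each machine can store, and how much a deviating agent can remember. We prove that they determine the sample complexity up to polynomial factors. Our contributions are:

1. A lower bound for every machine of width at least two, with discount factor $1-1/N$ and inverse-polynomial accuracy (Theorem 1).
2. An upper bound in terms of the product of the widths (Theorem 2).
3. An upper bound against finite deviation classes that contains neither exponential (Theorem 3).

Together with a standard model-learning bound, these give the characterization in Theorem 4.

## 2 Background

We use the model of stochastic games with rewards specified by RMs (SGRRMs) from CROM (2026). There is a finite state set $S$, an initial state $s_0$, a discount factor $\gamma\in(0,1)$, and a transition kernel $p(s'\mid s,\boldsymbol a)$. Each of the $N$ agents has action set $[A]$, with $A\ge2$. States and joint actions are publicly observed.

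A *machine* is a tuple $R=\langle U,u_I,E,\delta,\sigma\rangle$. It has finite sets of states $U$ and events $E$, an initial state $u_I$, and transitions $\delta:U\times E\to U$, which we extend to words. We write $\sigma(u,e)\in[-1,1]$ for the reward on the transition from $u$ to $\delta(u,e)$. Every state is assumed reachable.

Agent $j$ has a machine $R^j$ and a labelling function $L^j:S\to E^j$. When the game moves to $s'$, its machine reads $L^j(s')$. Its return is the expected discounted sum of the machine's outputs. We put $\bar U=\max_j|U^j|$ and $B=1/(1-\gamma)$.

A *mediator* is a randomized, history-dependent rule that draws a joint recommendation $\boldsymbol b_t$ at each step and shows $b^j_t$ only to agent $j$. A *deviation* of agent $j$ maps the public history and its own recommendations so far to an action. Randomized deviations are mixtures of these and need no separate treatment.

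- A deviation is *coarse* if it ignores the recommendations.
- It has *memory $M$* if it keeps an $M$-state automaton, updated from $(b^j_t,s_{t+1})$, and acts on the automaton state, $s_t$ and $b^j_t$. We write $M=\infty$ for unrestricted deviations.

A policy that depends on the environment state and the agent's own RM state has memory $|U^j|$.

A mediator is an *$\epsilon$-equilibrium against* a class of deviations if no agent gains more than $\epsilon$ from a deviation in the class while the others obey. Against all deviations, this is an extensive-form correlated equilibrium (CE). Against all coarse deviations, it is a coarse correlated equilibrium (CCE).

The learner knows everything except $p$. In an *episode* it starts at $s_0$, chooses joint actions and observes the states. A *simulator call* returns a draw from $p(\cdot\mid s,\boldsymbol a)$ for any chosen pair. After training, the learner outputs a mediator, which makes no further calls. Our upper bounds use only episodes, of length at most
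$$H=\lceil B\ln(8B/\epsilon)\rceil .$$
Our lower bound allows simulator calls and episodes of any length. Throughout, $\epsilon\in(0,1)$ and $\xi$ denotes a failure probability.

## 3 Related Work

Jin et al. (2021), Song et al. (2021) and Mao & Başar (2023) learn correlated or coarse correlated equilibria of tabular Markov games without enumerating joint actions. Daskalakis et al. (2022) obtain Markov policies, and Wang et al. (2023) treat function approximation and restricted deviation classes. The tabular bounds grow with the number of states, which here is the size of the product game. Nash equilibria need exponentially many queries even in one-shot games (Rubinstein, 2016). Foster et al. (2023) prove hardness for sparse CCEs and independent learners. Our lower bound restricts neither the learner nor the form of the mediator.

For one agent, Bourel et al. (2023) and Lin & Zhang (2024) give regret bounds that exploit a known RM. With several agents, Neary et al. (2021) study cooperative tasks, and Hu et al. (2023) study two-agent general-sum games. Adalat et al. (2026) learn strategies for temporal objectives on a product of all the agents' monitors. Our closest predecessor is CROM (2026). We use its model and its counterfactual targets, but none of its convergence assumptions or theorems.

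Our algorithm borrows two classical ideas. Solan & Vieille (2002) construct correlated equilibria by using minmax values as continuation payoffs and punishing disobedience; see also Flesch & Solan (2022). Blum & Mansour (2007) control regret against many modification rules through stationary distributions. A minmax value involves an optimization over all joint actions of the opponents, which we cannot afford. We replace it by the value of the best threat found so far.

## 4 The Width of a Reward Machine

For an infinite word $x$ of events, let $F_u(x)\in[-B,B]$ be the discounted reward that the machine outputs when it reads $x$ from state $u$. Thus
$$F_u(ex)=\sigma(u,e)+\gamma F_{\delta(u,e)}(x).\tag{1}$$

**Definition 1 (Preference classes).** A state $u$ is *dead* if $F_u$ is constant, and *live* otherwise. Two live states are *equivalent* if $F_u=\lambda F_{u'}+\mu$ for some $\lambda>0$ and $\mu\in\mathbb R$.

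Equivalent states rank lotteries over futures in the same way. By (1), successors of dead states are dead. Also, the successors of two equivalent states under the same event are equivalent or both dead. Hence reading a word never increases the number of live classes that a set of states meets.

**Definition 2 (Width).** A set $Y\subseteq U$ is *storable* if both of the following hold.

1. There is a state $z$, fixed by some nonempty word, from which all states of $Y$ are reached by words of one common length.
2. Some nonempty word fixes every state of $Y$.

The *width* $w_\gamma(R)$ is the largest number of live classes met by a storable set, or $1$ if that number is zero.

The first condition lets the environment postpone writing to the machine. The second lets it preserve what it wrote without remembering it.

Lemma 1 shows that $w_\gamma(R)$ is constant on an interval $[\gamma_0(R),1)$. We call this constant $w(R)$. An event is *idle* if it fixes every state. With an idle event, $U$ itself is storable, so the width counts all live classes.

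| Task | States | Width |
|---|---|---|
| Attend a meeting without first damaging a plant | 3 | 1 |
| Get coffee, then attend a meeting | 3 | 2 |
| Complete $k$ distinct subgoals in order | $k+1$ | $k$ |
| Earn a reward whenever an event occurs twice in a row | $\lvert E\rvert+1$ | 1 |

The first three machines have an idle event, and the first two are the running examples of CROM (2026). In the last machine every nonempty word sends all states to one state, so storable sets have at most one element.

## 5 Learning with Threats

Our algorithm, Threat learning for Reward Machines (TRM), builds a mediator one time step at a time. At each step it either finds recommendations that are worth obeying or finds a stronger threat against some agent.

### 5.1 Value Tables and Threats

For each agent $j$, TRM keeps tables $v^j_h(s,u)$ for $0\le h\le H$, indexed by that agent's own RM state. For $h<H$ it also keeps a *threat* $\rho^j_h(s,u)$, which is a distribution over the other agents' joint actions. For the analysis, define
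$$q^j_h(s,u;\boldsymbol a)=\mathbb E_{s'\sim p(\cdot\mid s,\boldsymbol a)}\Big[\sigma^j(u,L^j(s'))+\gamma\, v^j_{h+1}\big(s',\delta^j(u,L^j(s'))\big)\Big],$$
and extend it linearly to distributions over actions.

The tables are *valid* if $v^j_H(s,u)=\max F^j_u$ and
$$\max_{a}\,q^j_h\big(s,u;a,\rho^j_h(s,u)\big)\le v^j_h(s,u)\qquad\text{for all } j,s,u\text{ and }h<H.\tag{2}$$
They are *consistent* if $F^j_u=\lambda F^j_{u'}+\mu$ with $\lambda\ge0$ implies $v^j_h(s,u)=\lambda v^j_h(s,u')+\mu$.

While everyone obeys, the mediator uses a rule called *layer $h$* at time $h<H$, with fresh randomness at each time. Once some agent $j$ has disobeyed, it draws the other agents' recommendations from $\rho^j_h(s_h,u^j_h)$ and recommends a fixed action to $j$. From time $H$ on, it recommends fixed actions.

### 5.2 Building a Layer

For each $h$, TRM takes three inputs.

- A *context* $c$, which is a function of the public history up to time $h$. It determines $s_h$ and a *working state* $\tilde u^j\in U^j$ for each agent. We write $z^j=(s_h,\tilde u^j)$.
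- For each agent, a finite family $\mathcal G^j_h$ of *gates*. A gate $g$ is a set of contexts on which $z^j$ has a constant value $z_g$.
- For each agent, a finite family $\Psi^j_h$ of *experts*. An expert maps a context and a recommendation to an action. For every gate $g$ and action $a$, the family must contain the expert that plays $a$ on $g$ and obeys elsewhere.

Appendix E chooses these inputs in two ways. The parameters $\eta$, $K$ and $R_0$ are set in Appendix D.

**Algorithm 1 (TRM)**

1. Set $v^j_h(s,u)=\max F^j_u$ and choose arbitrary threats.
2. For $h=0,\dots,H-1$, start a fresh copy of Hedge on each $\Psi^j_h$ and perform steps 3–5.
3. For $k=1,\dots,K$:
   - For each $j$ and $c$, consider the Markov chain on $[A]$ that moves $b$ to $\psi(c,b)$, where $\psi$ is drawn from agent $j$'s Hedge distribution. Let $\pi^j_k(c)$ be a stationary distribution of this chain.
   - Start an episode and follow layers $0,\dots,h-1$ to reach a context $c_k$.
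   - Draw $\boldsymbol b\sim\prod_j\pi^j_k(c_k)$ and a uniform pair $(J,\alpha)\in[N]\times[A]$. Play $(\alpha,\boldsymbol b^{-J})$ and observe $s'$.
   - With $e^j=L^j(s')$, form the counterfactual estimates
   $$y^j_k(a)=NA\cdot\mathbf 1\{(J,\alpha)=(j,a)\}\,\big[\sigma^j(\tilde u^j,e^j)+\gamma v^j_{h+1}(s',\delta^j(\tilde u^j,e^j))\big].$$
   - Give expert $\psi$ the reward $G^j_k(\psi)=\mathbb E_{b\sim\pi^j_k(c_k)}\big[y^j_k(\psi(c_k,b))-y^j_k(b)\big]$.
4. Suppose that some agent $j$ and gate $g$, with $z_g=(s,\tilde u)$, satisfy
   $$\frac1K\sum_{k:\,c_k\in g}\Big(v^j_h(z_g)-\langle\pi^j_k(c_k),y^j_k\rangle\Big)>3\eta.\tag{3}$$
   Let $\rho$ be the average of the product distributions $\pi^{-j}_k(c_k)$ over those $k$. For every $u$ equivalent to $\tilde u$, with $F^j_u=\lambda F^j_{\tilde u}+\mu$, decrease $v^j_h(s,u)$ by $\lambda\eta$ and set $\rho^j_h(s,u)=\rho$. Discard all layers and restart step 2.
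5. Otherwise define layer $h$: at context $c$, draw $k\in[K]$ uniformly and recommend $\boldsymbol b\sim\prod_j\pi^j_k(c)$.

The algorithm aborts if step 4 selects a dead $\tilde u$, or if it restarts more than $R_0$ times.

## 6 Theoretical Results

Complete proofs are in Appendices C–F. We begin with the lower bound.

**Theorem 1.** Let $R$ have width $w=w(R)\ge2$. There are constants $C$ and $N_0$, depending only on $R$, with the following property. Let $N\ge N_0$, $A\ge2$ and $1\le M\le\infty$, and put $\gamma=1-1/N$ and $\epsilon=N^{-C}$. There is a family of SGRRMs with at most $CN$ states, differing only in $p$, in which every agent has machine $R$. Any learner that outputs an $\epsilon$-equilibrium against coarse deviations of memory $M$, with probability at least $2/3$ on each game in the family, needs at least
$$\frac{\min\{M,\,w^N,\,A^N\}}{6w}$$
episodes and simulator calls in total in the worst case.

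For the upper bounds, put
$$P=\frac{N^3A^2|S|^4\bar U^4}{(1-\gamma)^8\epsilon^3}.$$
The notation $\tilde O$ hides logarithmic factors in $N,A,|S|,\bar U,B,1/\epsilon$ and $1/\xi$. The next two theorems allow any discount factor and a different machine for each agent.

**Theorem 2.** In any SGRRM, with probability at least $1-\xi$, TRM outputs an $\epsilon$-CE after
$$\tilde O\Big(PA\,|S|^{\bar U+2^{\bar U}}\prod_{j=1}^N w_\gamma(R^j)\Big)$$
episodes. If every machine has an idle event, $|S|^{\bar U+2^{\bar U}}$ can be replaced by $|S|$.

**Theorem 3.** In any SGRRM, let each agent $j$ have a given finite class $\Phi^j$ of deviations. With probability at least $1-\xi$, TRM outputs an $\epsilon$-equilibrium against these classes after
$$\tilde O\Big(P\,\big(1+\max_j\log|\Phi^j|\big)\Big)$$
episodes. For deviations of finite memory $M$, this is $\tilde O\big(P\,|S|A\,M\log(2M)\big)$.

The last ingredient is a standard bound obtained by learning the kernel. We include its proof for completeness.

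**Proposition 1.** In any SGRRM, an $\epsilon$-Nash equilibrium, and hence an $\epsilon$-CE, can be learned with probability at least $1-\xi$ from $\tilde O\big(A^N|S|(|S|+N)B^5/\epsilon^3\big)$ episodes.

**Theorem 4.** Fix a machine $R$ of width $w$, and consider SGRRMs in which every agent has machine $R$ and $\gamma\ge\gamma_0(R)$. For $1\le M\le\infty$, an $\epsilon$-equilibrium against all deviations of memory $M$ can be learned with probability at least $1-\xi$ from
$$\min\{M,\,w^N,\,A^N\}\cdot\mathrm{poly}_R\Big(N,A,|S|,\tfrac1{1-\gamma},\tfrac1\epsilon,\log\tfrac1\xi\Big)$$
episodes. The first factor cannot be reduced by more than a polynomial in these parameters, even for coarse deviations and with a simulator. In particular, CEs and CCEs of this class of games have polynomial sample complexity if and only if $w=1$.

**Significance of Results.** The two running examples of CROM (2026) both have three states, so both give product games with $3^N$ joint RM states. The first is learnable from polynomially many episodes. The second needs $2^N$ episodes up to polynomial factors.

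When $w\ge A$, learning a CCE takes as many samples as learning the whole kernel, up to polynomial factors. For such tasks, the $A^N$ cost of a joint-action method like CROM is unavoidable, and relaxing Nash equilibrium to CCE gives no exponential saving. The difficulty does not come from conflicting interests: each game in Theorem 1 has a policy that maximizes all agents' returns at once.

The cost disappears when deviators have little memory. Taking $M=\bar U$ in Theorem 3 covers all policies based on the environment state and the agent's own RM state. The resulting bound is polynomial in every parameter, for arbitrary machines. It needs no covering time and no assumption on stage games or on how the machines relate to one another.

## 7 Concluding Remarks

For every fixed reward machine and discount factors close enough to one, we have determined the worst-case sample complexity of correlated equilibria up to polynomial factors. It is the smallest of three quantities: the number of joint actions, the number of joint preferences that the machines can store, and the memory of the deviators. Two open questions are whether Theorem 3 has a polynomial-time counterpart for deviations based on an agent's own RM state, and what the optimal polynomial factors are.

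## A Appendix Preamble

Appendix B lists limitations. Appendix C proves Theorem 1. Appendix D analyses TRM for general inputs, and Appendix E derives Theorems 2 and 3. Appendix F proves Proposition 1 and Theorem 4.

## B Limitations

1. The polynomial factors are not optimized, and we make no claim about running time.
2. The mediator knows the machines and observes actions. Its threats need not be credible, so we do not claim subgame perfection.
3. In Theorem 3, the mediator may use more memory than the deviations that it deters.
4. The lower bound is stated for copies of one machine, and it lets $\gamma$ and $\epsilon$ depend on $N$. Some such dependence is necessary. If both are fixed, there are at most $|S|^H$ state histories, and the proof of Theorem 2 gives a polynomial bound.

## C Proof of Theorem 1

**Proof Sketch:** The environment writes a random type into each agent's machine, one agent at a time, and then forgets it. At a single decision step, a scoring rule makes each agent play its type. One further agent is paid for predicting an unknown function of the resulting joint action. Any approximate equilibrium must encode most of that function.

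We first build the scoring rule. It is a version of the spherical score (see Gneiting & Raftery, 2007). Fix an event $e_0$.

**Lemma 1.** For every machine there are $\gamma_0<1$, a constant $C_1$ and a finite set $X$ of words ending in $e_0^\omega$ such that the following hold for $\gamma\in[\gamma_0,1)$.

1. The live states and their classes do not depend on $\gamma$.
2. There are distributions $\nu_0$ and $\nu_u$ on $X$, one for each live $u$, such that
$$\mathbb E_{\nu_u}F_u-\mathbb E_{\nu}F_u\ge(1-\gamma)^{C_1}$$
whenever $\nu=\nu_0$, or $\nu=\nu_{u'}$ for a live $u'$ not equivalent to $u$.

*Proof.* For a word $x$ ending in $e_0^\omega$, let $d(x)=(F_u(x)-F_u(e_0^\omega))_{u\in U}$. Its entries are rational functions of $\gamma$ with no poles in $(0,1)$. Let $X$ consist of $e_0^\omega$ and finitely many words whose vectors form a basis of the span of all $d(x)$ over $\mathbb R(\gamma)$.

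Some maximal minor of this basis is nonzero for all $\gamma$ near $1$. By Cramer's rule, for these $\gamma$ every $d(x)$ lies in the real span of the basis. Words ending in $e_0^\omega$ are dense, and each $F_u$ is continuous. Therefore any affine relation among the $F_u$ that holds on $X$ holds on all words.

Let $f_u\in\mathbb R^X$ be the restriction of $F_u$ to $X$, minus its mean. Then $u$ is live exactly when $f_u\neq0$, and equivalence is positive proportionality of these vectors. Both properties are decided by the signs of finitely many inner products and Gram determinants. These are rational in $\gamma$, so their signs are constant near $1$. This proves the first claim.

Let $\nu_0$ be uniform on $X$, and put $\nu_u=\nu_0+f_u/(|X|\,\|f_u\|_2)$. The two differences in the second claim equal
$$\frac{\|f_u\|_2}{|X|}\qquad\text{and}\qquad\frac{\|f_u\|_2\,(1-\cos\vartheta)}{|X|},$$
where $\vartheta$ is the angle between $f_u$ and $f_{u'}$. If $\cos\vartheta\le0$ near $1$, then $1-\cos\vartheta\ge1$. Otherwise $1-\cos\vartheta\ge\frac12\sin^2\vartheta$, and $\sin^2\vartheta$ is a nonzero rational function of $\gamma$. So is $\|f_u\|_2^2$. Near $1$, a nonzero rational function is at least a fixed power of $1-\gamma$ in absolute value. ∎

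*Proof of Theorem 1.* Let $m=\min\{w,A\}$, and let $n$ be the largest integer in $\{0,\dots,N-1\}$ with $m^n\le M$. Then $m^n\ge\min\{M,m^N\}/w$. Take $N_0\ge 2$ large enough that $\gamma\ge\gamma_0$.

By Definition 2 there are pairwise inequivalent live states $u_1,\dots,u_m$, a state $z$, and words with the following properties:

- $x_{\rm pre}$ leads from $u_I$ to $z$;
- $x_{\rm wait}$ fixes $z$;
- $x_1,\dots,x_m$ have a common length $t$ and lead from $z$ to $u_1,\dots,u_m$;
- $x_{\rm hold}$ fixes each of $u_1,\dots,u_m$.

After taking powers, we may assume that $x_{\rm wait}$ and $x_{\rm hold}$ have the same length $\ell\ge t$.

**The games.** Each game is indexed by a function $f:[m]^n\to\{1,2\}$, which we extend by the value $1$ to $[A]^n$. The environment draws independent uniform types $\theta_1,\dots,\theta_n\in[m]$. During the first $h^*=|x_{\rm pre}|+t+n\ell$ steps, agent $i\le n$ reads
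$$x_{\rm pre}\;x_{\rm wait}^{\,i-1}\;x_{\theta_i}\;x_{\rm hold}^{\,n-i+1}.$$
Agent $N$, the *predictor*, reads $x_{\rm pre}\,x_1\,x_{\rm hold}^{\,n}$. Any remaining agents always read $e_0$.

The time windows occupied by the words $x_{\theta_i}$ are disjoint. So the environment state needs to record only the time and the type currently being written. It also records a flag, which is raised permanently if the predictor plays an action other than $1$ before time $h^*$.

At time $h^*$, agent $i\le n$ is in RM state $u_{\theta_i}$, and the predictor is in $u_1$. Write $\nu^a=\nu_{u_a}$ for $a\le m$ and $\nu^a=\nu_0$ for $a>m$. After the joint action $\boldsymbol a$, the environment picks one of $n+2$ tests uniformly. The tested agent reads a word drawn as follows, and all other agents read $e_0^\omega$.

- *Test $i\le n$.* Agent $i$ reads a word drawn from $\nu^{a_i}$.
- *Flag test.* The predictor reads a word from $\nu_{u_1}$ if the flag is down, and from $\nu_0$ otherwise.
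- *Guess test.* The predictor reads a word from $\nu_{u_1}$ if $a_N=f(a_1,\dots,a_n)$, and from $\nu_0$ otherwise.

Since $X$ is finite and its words end in $e_0^\omega$, the game has $O_R(N)$ states.

**Every equilibrium predicts $f$.** Put $\zeta=\gamma^{h^*}(1-\gamma)^{C_1}/(n+2)$. Since $h^*=O_R(N)$, the factor $\gamma^{h^*}$ is bounded below by a positive constant. We can therefore choose $C$ so that $\epsilon\le\zeta/(16N)$.

Consider an $\epsilon$-equilibrium against coarse deviations of memory $M$. Probabilities below refer to obedient play, and actions are those at time $h^*$.

The return of agent $i\le n$ depends only on its type and its own action at time $h^*$. Playing $\theta_i$ is a coarse deviation of memory $m\le M$. By Lemma 1 it gains at least $\zeta\Pr[a_i\ne\theta_i]$. Hence
$$\beta_1:=\Pr[(a_1,\dots,a_n)\ne\theta]\le n\epsilon/\zeta .$$

Let $\beta_2$ be the probability that the flag is raised, and let $\beta_3=\Pr[a_N\neq f(a_1,\dots,a_n)]$. The predictor can deviate by playing $1$ before time $h^*$ and $f(\theta)$ at time $h^*$. This deviation is coarse and has memory $m^n\le M$.

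Couple the deviating and obedient plays. Whenever the obedient flag stays down, they agree up to the recommendations at time $h^*$. So the deviator guesses correctly with probability at least $1-\beta_1-\beta_2$, and it always passes the flag test. The two tests have the same stake $\zeta'\ge\zeta$. The gain is therefore at least
$$\zeta'\big[\beta_2+(1-\beta_1-\beta_2)-(1-\beta_3)\big]=\zeta'(\beta_3-\beta_1).$$
Thus $\beta_3\le\beta_1+\epsilon/\zeta$, and
$$\Pr[a_N=f(\theta)]\ge1-\beta_1-\beta_3\ge1-(2n+1)\epsilon/\zeta\ge7/8.\tag{4}$$

**Counting samples.** Draw $f$ uniformly, and suppose the learner uses at most $Q$ episodes and simulator calls. Each involves at most one value of $f$, which we may reveal to the learner. Given the transcript, all unrevealed values remain uniform.

For a fixed output mediator, the law of $(\theta,a_N)$ does not depend on $f$. Hence the expectation of the left side of (4) is at most $\frac12+Q/(2m^n)$. A learner that succeeds with probability $2/3$ makes this expectation at least $\frac23\cdot\frac78=\frac7{12}$. Therefore $Q\ge m^n/6$. ∎

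## D Analysis of TRM

**Proof Sketch:** The gain from a deviation has two parts. One is the advantage of the first disobedient action. The other is the amount by which later obedient play falls short of the threat value. Hedge controls the first part. If the second is large on some gate, then no fixed action does well there either, so the opponents' play on that gate is a stronger threat. This can happen only polynomially often.

Let $d=\max_{j,h}\ln(|\Psi^j_h|+|\mathcal G^j_h|)$ and $D=NAB$. Set
$$\eta=\frac{\epsilon}{12B|S|\bar U},\qquad R_0=\Big\lfloor\frac{2BNH|S|\bar U}{\eta}\Big\rfloor,\qquad K=\Big\lceil\frac{32D^2}{\eta^2}\Big(d+\ln\frac{2N(A+1)H(R_0+1)}{\xi}\Big)\Big\rceil .$$
TRM uses at most $(R_0+1)HK=\tilde O(P(1+d))$ episodes. We omit the index $j$ on tables and machines when it is clear.

**Lemma 2.** The initial tables are valid and consistent. If the tables are consistent and $F_u=\lambda F_{u'}+\mu$ with $\lambda\ge0$, then $q_h(s,u;\boldsymbol a)=\lambda q_h(s,u';\boldsymbol a)+\mu$. If the tables are valid, an agent who faces the threats from time $h$ in $(s,u)$ earns at most $v_h(s,u)$. In particular, $v_h(s,u)\ge-B$.

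*Proof.* The first claim follows from (1) and the fact that maxima commute with nondecreasing affine maps.

For the second claim, (1) gives, for every event $e$,
$$F_{\delta(u,e)}=\lambda F_{\delta(u',e)}+\big(\mu+\lambda\sigma(u',e)-\sigma(u,e)\big)/\gamma .$$
Consistency of $v_{h+1}$ then gives
$$\sigma(u,e)+\gamma v_{h+1}(s',\delta(u,e))=\lambda\big[\sigma(u',e)+\gamma v_{h+1}(s',\delta(u',e))\big]+\mu .$$
Now take the expectation over $s'$.

The third claim follows from (2) by backward induction, because the punished agent's recommendation reveals nothing about the others' actions. ∎

**Lemma 3.** With probability at least $1-\xi$, TRM does not abort, its final tables are valid and consistent, and obedient play satisfies the following at every time $h<H$, for every agent $j$:
$$\mathbb E\big[q_h(z^j;\psi(c,b^j),\boldsymbol b^{-j})-q_h(z^j;\boldsymbol b)\big]\le2\eta\qquad\text{for all }\psi\in\Psi^j_h,\tag{5}$$
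$$\mathbb E\big[\mathbf 1\{c\in g\}\big(v_h(z^j)-q_h(z^j;\boldsymbol b)\big)\big]\le4\eta\qquad\text{for all }g\in\mathcal G^j_h.\tag{6}$$

*Proof.* Consider a run of step 3 that starts with valid and consistent tables. Entries only decrease, so they lie in $[-B,B]$ by Lemma 2. Hence $|y^j_k(a)|\le D$. Given the earlier episodes and $c_k$, the mean of $y^j_k(a)$ is $q_h(z^j;a,\pi^{-j}_k(c_k))$.

By stationarity of $\pi^j_k(c_k)$, the average of $G^j_k(\psi)$ under the current Hedge distribution is zero. With $n$ experts and rewards in an interval of length $4D$, tuned Hedge has regret at most $4D\sqrt{K\ln n/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Therefore
$$\frac1K\sum_kG^j_k(\psi)\le\eta\qquad\text{for all }\psi\in\Psi^j_h.\tag{7}$$

Consider the following sequences, indexed by $k$:

- (i) $G^j_k(\psi)$, for each $j$ and $\psi$;
- (ii) $\mathbf 1\{c_k\in g\}\big(v_h(z_g)-\langle\pi^j_k(c_k),y^j_k\rangle\big)$, for each $j$ and $g$;
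- (iii) $\mathbf 1\{c_k\in g\}\big(y^j_k(a)-q_h(z_g;a,\pi^{-j}_k(c_k))\big)$, for each $j$, $g$ and $a$.

Each term is at most $2D$ in absolute value, and the terms of (iii) have conditional mean zero. By Azuma's inequality, the average of a sequence is within $\eta$ of the average of its conditional means, except with probability $2\exp(-K\eta^2/(32D^2))$. There are at most $N(A+1)e^d$ sequences per run and at most $H(R_0+1)$ runs. So, with probability at least $1-\xi$, all these estimates hold in every run that starts with valid and consistent tables. We work on this event.

*Suppose that (3) holds.* Apply (7) to the expert that plays $a$ on $g$, and subtract the result from (3). This gives
$$\frac1K\sum_{k:\,c_k\in g}\big(v_h(z_g)-y^j_k(a)\big)>2\eta .$$
By (iii),
$$\frac1K\sum_{k:\,c_k\in g}\big(v_h(z_g)-q_h(z_g;a,\pi^{-j}_k(c_k))\big)>\eta .$$
The sum has between $1$ and $K$ terms. Hence $q_h(z_g;a,\rho)<v_h(z_g)-\eta$ for every action $a$.

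At a dead state, $q_h$ and $v_h$ equal the same constant, so $\tilde u$ is live. For $u$ equivalent to $\tilde u$, Lemma 2 gives $q_h(s,u;a,\rho)<v_h(s,u)-\lambda\eta$. Thus (2) holds at the updated entries. It continues to hold elsewhere, because lowering $v_h$ can only lower $q_{h-1}$. The update scales correctly across the whole class, so it also preserves consistency.

By induction, the tables are always valid and consistent. Each restart lowers the sum of at most $NH|S|\bar U$ entries by at least $\eta$, and every entry stays in $[-B,B]$. So there are at most $R_0$ restarts.

*In the final pass,* the tables do not change and (3) never holds. The conditional means of (i), averaged over $k$, equal the left side of (5). This is because layer $h$ draws $k$ uniformly and $c_k$ is generated by the preceding layers. So (7) gives (5). In the same way, (ii) and the failure of (3) give (6). ∎

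For a deviation $\phi$ of agent $j$, let $\phi_h$ be the action it would choose at time $h$ along the obedient play. Let $T_\phi$ be the first $h$ with $\phi_h\ne b^j_h$. Under obedience, past recommendations equal past actions. So the event $\{T_\phi\ge h\}$ is determined by the public history at time $h$.

**Lemma 4.** If the tables are valid, the gain from $\phi$ is at most $2B\gamma^H+\sum_{h<H}\gamma^h(I_h+J_h)$, where
$$I_h=\mathbb E\big[\mathbf 1\{T_\phi\ge h\}\big(q_h(\phi_h,\boldsymbol b_h^{-j})-q_h(\boldsymbol b_h)\big)\big],\qquad J_h=\mathbb E\big[\mathbf 1\{T_\phi<h\}\big(v_h-q_h(\boldsymbol b_h)\big)\big].$$
Here expectations refer to obedient play, and $q_h$ and $v_h$ are evaluated at the true pair $(s_h,u^j_h)$.

*Proof.* Along the obedient play, let $W_h=\sum_{l<h}\gamma^lr^j_l+\gamma^hv_h$, where $r^j_l$ is agent $j$'s reward at time $l$. Given the history and $\boldsymbol b_h$, the mean of $W_{h+1}-W_h$ is $\gamma^h(q_h(\boldsymbol b_h)-v_h)$. The obedient discounted reward is at least $W_H-2B\gamma^H$.

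Couple the deviating and obedient plays until time $T_\phi$. On $\{T_\phi\ge H\}$, the gain is at most $2B\gamma^H$.

On $\{T_\phi=h\}$ with $h<H$, condition on the history and $\boldsymbol b_h$. By Lemma 2, the deviator's conditional return is at most $W_h+\gamma^h(q_h(\phi_h,\boldsymbol b^{-j}_h)-v_h)$. Its conditional gain is therefore at most the conditional expectation of
$$\gamma^h\big(q_h(\phi_h,\boldsymbol b_h^{-j})-q_h(\boldsymbol b_h)\big)+\sum_{h<l<H}\gamma^l\big(v_l-q_l(\boldsymbol b_l)\big)+2B\gamma^H .$$
Sum over $h$, noting that the integrand of $I_h$ vanishes on $\{T_\phi>h\}$. ∎

Since $2B\gamma^H\le\epsilon/4$ and $B(2+4|S|\bar U)\eta\le\epsilon/2$, a deviation gains at most $\epsilon$ provided that
$$I_h\le2\eta\quad\text{and}\quad J_h\le4|S|\bar U\eta\qquad\text{for all }h<H.\tag{8}$$

## E Proof of Theorem 2 and Theorem 3

**Proof Sketch:** For Theorem 2, the context records only each agent's preference class, and an agent in a dead state borrows a live class. The first few and last few events leave each agent with at most as many possible classes as its width. For Theorem 3, the context is the full history, but each deviation needs only a few experts and gates.

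**Lemma 5.** At each time $h$, one can choose working states $\tilde u^j$, as functions of the state history, with the following properties.

1. The true state $u^j_h$ satisfies $F^j_{u^j_h}=\lambda F^j_{\tilde u^j}+\mu$ for some $\lambda\in[0,1]$ and some $\mu$.
2. The context $c=(s_h,\tilde u^1,\dots,\tilde u^N)$ takes at most $|S|^{\bar U+2^{\bar U}}\prod_jw_\gamma(R^j)$ values.

If every machine has an idle event, the bound improves to $|S|\prod_jw_\gamma(R^j)$.

*Proof.* Put $k=2^{\bar U}$. For each agent we construct a set $Y$ that contains its true state and meets at most $w_\gamma(R^j)$ live classes. The set will depend only on $h$ and on the first $\bar U$ and last $k$ of the states $s_1,\dots,s_h$.

If $h<\bar U+k$, take $Y=\{u_h\}$. Otherwise, the run $u_0,\dots,u_{\bar U}$ repeats a state. Let $z=u_{t_0}$ be the first repetition, so that $z$ is fixed by a nonempty word. Let $Y_0$ be the set of states reached from $z$ by words of length $h-k-t_0$. Let $Y_1,\dots,Y_k$ be its successive images under the agent's last $k$ events. Then $u_h\in Y_k$.

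Two of these $k+1$ sets coincide, say $Y_i=Y_{i'}$ with $i<i'$. The word between them permutes $Y_i$, so a power of that word fixes $Y_i$ pointwise. All states of $Y_i$ are reached from $z$ by words of one length. Hence $Y_i$ is storable. Reading further events cannot increase the number of live classes, so $Y=Y_k$ works.

If the machine has an idle event, we can instead take $Y=U$ for all histories.

Represent each live class by a member with the largest range $\max F_u-\min F_u$. Choose the working state as follows.

- If $u_h$ is live, use the representative of its class.
- If $u_h$ is dead and $Y$ meets a live class, use the first representative of such a class in a fixed order.
- Otherwise use a fixed dead state.

The first property holds, with $\lambda=0$ in the last two cases. Given $Y$, there are at most $w_\gamma(R^j)$ possible working states. This gives the count. ∎

*Proof of Theorem 2.* Use the contexts of Lemma 5, and let $\mathcal C_h$ be their range at time $h$. Let the experts be all maps $\mathcal C_h\times[A]\to[A]$. Let agent $j$'s gates be all nonempty subsets of $\mathcal C_h$ on which $z^j$ is constant. Then $d=O(\max_h|\mathcal C_h|\,A\log A)$, which gives the stated number of episodes.

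Work on the event of Lemma 3, and fix any deviation $\phi$ of agent $j$. Define
$$\Gamma(c)=\max_{\chi:[A]\to[A]}\mathbb E\big[q_h(z^j;\chi(b^j),\boldsymbol b^{-j})-q_h(z^j;\boldsymbol b)\,\big|\,c\big]\ge0,$$
$$\Delta(c)=v_h(z^j)-\mathbb E\big[q_h(z^j;\boldsymbol b)\,\big|\,c\big].$$

Condition on the public history at time $h$. This fixes the indicators in Lemma 4 and the map $b^j\mapsto\phi_h$. The conditional law of $\boldsymbol b$ depends only on $c$. By consistency and Lemma 2, the differences in $I_h$ and $J_h$ equal $\lambda$ times the corresponding differences at the working state, where $\lambda\in[0,1]$. Hence
$$I_h\le\mathbb E\,\Gamma(c)\qquad\text{and}\qquad J_h\le\mathbb E\max\{\Delta(c),0\}.$$

Apply (5) to the expert that uses a maximizing $\chi$ at every context. This gives $\mathbb E\,\Gamma(c)\le2\eta$. Next, split $\{c:\Delta(c)>0\}$ into at most $|S|\bar U$ gates according to $z^j$, and apply (6) to each. This gives $J_h\le4|S|\bar U\eta$. So (8) holds. ∎

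*Proof of Theorem 3.* Let the context be the whole public history, and let the working states be the true RM states. For each $\phi\in\Phi^j$, include:

- the expert that plays $\phi_h$ if $T_\phi\ge h$ and obeys otherwise;
- the gate $\{T_\phi<h,\ z^j=z\}$ for each $z\in S\times U^j$, together with its $A$ required experts.

Then $d=O\big(\log(2A|S|\bar U\max_j|\Phi^j|)\big)$. On the event of Lemma 3, inequality (5) for the first expert says that $I_h\le2\eta$. Summing (6) over the gates of $\phi$ gives $J_h\le4|S|\bar U\eta$. So (8) holds for every $\phi\in\Phi^j$.

Finally, there are at most $(MA)^{M|S|A}$ deviations of memory $M$. ∎

## F Proof of Proposition 1 and Theorem 4

**Proof Sketch:** Explore until every state-action pair that is easy to reach has been well estimated, as in Kearns & Singh (2002). Then solve the estimated game.

*Proof of Proposition 1.* Put $\eta'=\epsilon/(24B)$. Call a pair $(s,\boldsymbol a)$ *known* once it has been sampled
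$$n_0=O\big((|S|+\log(|S|A^N/\xi))H^2/\eta'^2\big)$$
times. Let $\hat p$ be the empirical law of the first $n_0$ samples at known pairs, and arbitrary elsewhere. With probability at least $1-\xi/2$, all these estimates have total variation error at most $\eta'/H$. Under any joint policy, the true and estimated plays can then be coupled until an unknown pair is chosen or $H$ steps have passed. The coupling fails with probability at most $\eta'$.

While some policy chooses an unknown pair within $H$ steps with $\hat p$-probability at least $2\eta'$, run it. Each such episode samples an unknown pair with probability at least $\eta'$. At most $n_0|S|A^N$ episodes can do so. Hence, with probability at least $1-\xi$ overall, exploration ends within $O(n_0|S|A^N/\eta')$ episodes.

At that point, the two $H$-step laws of any history-dependent policy are within $3\eta'$ in total variation. Its returns in the two games therefore differ by at most $6B\eta'+2B\gamma^H\le\epsilon/2$. The estimated product game has a Nash equilibrium (Fink, 1964), and this is an $\epsilon$-Nash equilibrium of the true game. ∎

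*Proof of Theorem 4.* Use Theorem 3, Theorem 2 or Proposition 1, according to whether $M$, $w^N$ or $A^N$ is smallest. In the first case $\log M\le N\log A$, so this factor is absorbed into the polynomial.

If $w\ge2$, Theorem 1 gives the matching lower bound on games in which $|S|$, $B$ and $1/\epsilon$ are polynomial in $N$. With $M=\infty$, that bound is exponential in $N$. If $w=1$, the first factor equals one. ∎
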